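# The Optimality of Generalized Pairwise Testing among All Procedures with Consecutive Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ units are independently defective with known probabilities $p_1\le\dots\le p_n$. Malinovsky and Skorniakov showed that the generalized pairwise testing algorithm is optimal among order-preserving nested procedures when every $p_i$ lies between $1-1/\sqrt2$ and $(3-\sqrt5)/2$. We prove a matching lower bound on the expected number of tests for every adaptive, error-free procedure whose pools are blocks of consecutive units. The blocks may overlap and may be tested in any order. The bound requires only $p_1\ge 1-1/\sqrt2$, and it is attained for every $n$ by the pairwise algorithm with an explicit switch to individual testing. The restriction to blocks cannot be dropped. Within the above range, two pools that each skip one unit beat the bound whenever $n\ge4$ and $p_2<p_{n-1}$. For $p_1\ge1-1/\sqrt2$, allowing $N$ arbitrary pools saves at most $(1+\sqrt2)N$ tests, and for some populations it saves at least $N/45-1/4$.

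*Keywords:* group testing; interval tests; nested procedures; pairwise testing; lower bounds.

## 1 Introduction

### 1.1 Overview

In the model of Dorfman (1943), a test on a pool of units is negative if all of them are good and positive otherwise. We work with the probabilistic, adaptive and error-free version. Defects are independent, each pool may depend on earlier outcomes, and testing continues until the status of every unit is determined. The cost of a procedure is its expected number of tests. Aldridge et al. (2019) survey this and other models.

Most exact results concern *nested* procedures (Sobel and Groll, 1959), which must follow a positive pool by tests inside it until a defective unit is found. This requirement keeps the posterior distribution simple, but it can be costly: Sobel (1960, Section 13) gave a non-nested procedure that beats the best nested one. We ask how much of it is needed for the optimality of pairwise testing.

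### 1.2 Homogeneous setting

Let all units have the same defect probability $p$. Ungar (1960) proved that no procedure improves on individual testing when $p\ge(3-\sqrt5)/2$. Yao and Hwang (1990) proved that testing in pairs is an optimal nested procedure for all $n$ exactly when $1-1/\sqrt2\le p\le(3-\sqrt5)/2$.

### 1.3 Generalized group testing and problem description

Now let unit $u_i$ be defective with probability $p_i\in(0,1)$, and put $q_i=1-p_i$. An *ordered nested procedure* (ONP) is a nested procedure that always tests an initial segment of the unclassified units, in the order $u_1,\dots,u_n$. Kurtz and Sidi (1988) computed an optimal ONP by dynamic programming. Malinovsky (2020) introduced the following algorithm for $p_1\le\dots\le p_n$.

**Definition 1.** A *round* on $(u_i,u_j)$, $i<j$, tests the two units together and, if the result is positive, tests $u_i$. It classifies both units if $u_i$ is good. Otherwise it classifies $u_i$ and gives no information about $u_j$.

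The *generalized pairwise testing algorithm* (GPTA) repeatedly performs a round on the first two unclassified units, and tests a single remaining unit individually. The *truncated* GPTA switches to individual testing as soon as the first two unclassified units satisfy $q_i+q_iq_{i+1}<1$.

The next theorem confirmed a conjecture of Malinovsky (2020).

**Theorem 1 (Malinovsky and Skorniakov, 2025).** *If $1-1/\sqrt2<p_1\le\dots\le p_n<(3-\sqrt5)/2$, the GPTA is the only optimal ONP.*

An ONP is restricted in three ways: it is nested, it works from left to right, and its pools consist of consecutive units. We keep only the third restriction.

**Definition 2.** A unit is *cleared* once it has appeared in a negative pool. Pools that differ only in cleared units are identified. An *interval procedure* is an adaptive, error-free procedure all of whose pools have the form $\{u_i,u_{i+1},\dots,u_j\}$.

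An interval procedure may start anywhere, leave many positive pools unresolved, test partly overlapping pools, and pool units separated by a cleared stretch. Interval tests were studied in a worst-case model by Cicalese et al. (2005), and they are a form of graph-constrained testing (Cheraghchi et al., 2012).

We find the exact optimum over interval procedures whenever the probabilities are nondecreasing and at least $1-1/\sqrt2$. It follows that, in the range of Theorem 1, the first two restrictions cost nothing. We then show that the third does have a cost.

## 2 Main Results

Throughout, $x^+=\max(x,0)$, $T$ is the number of tests used, and
$$1-1/\sqrt2\le p_1\le p_2\le\dots\le p_n<1. \tag{1}$$

**Lemma 1.** *Let $\alpha_1=1$ and $\alpha_{i+1}=1-q_i\alpha_i$. The expected number of tests of the truncated GPTA is*
$$t_{1:n}=n-\sum_{i=1}^{n-1}\alpha_i\,(q_i+q_iq_{i+1}-1)^+. \tag{2}$$

If $p_n\le(3-\sqrt5)/2$, no truncation occurs, and (2) is another form of the expression in Malinovsky and Skorniakov (2025, Lemma 1).

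**Theorem 2.** *Assume (1).*

*(i) Every interval procedure satisfies $\mathbb E T\ge t_{1:n}$. Hence the truncated GPTA is an optimal interval procedure for every $n$.*

*(ii) If $1-1/\sqrt2<p_1<\dots<p_n<(3-\sqrt5)/2$, the GPTA is the only optimal interval procedure.*

**Theorem 3.** *Assume (1).*

*(i) Let $n\ge4$, $p_n\le(3-\sqrt5)/2$ and $p_2<p_{n-1}$. Then some nested procedure with at most two non-interval pools, each of the form $\{u_j,u_{j+2}\}$, has $\mathbb ET<t_{1:n}$.*

*(ii) Any procedure that tests at most $N$ non-interval pools on average has $\mathbb ET\ge t_{1:n}-(1+\sqrt2)N$.*

*(iii) Let $n=2s$, with $p_i=1-1/\sqrt2$ for $i\le s$ and $p_i=(3-\sqrt5)/2$ for $i>s$. For every integer $1\le N\le s$, some nested procedure with at most $N$ non-interval pools has $\mathbb ET\le t_{1:n}-N/45+1/4$. Its pools skip only units that are already classified.*

**Comment 1.**

(a) The constant $1-1/\sqrt2$ in Theorem 2(i) cannot be lowered. Below it, pairwise testing already fails to be an optimal ONP for some homogeneous populations (Yao and Hwang, 1990). For equal probabilities, uniqueness fails because the GPTA can also be run from right to left.

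(b) Theorem 3(i) extends the four-unit numerical example of Malinovsky (2020, Example 1). Malinovsky and Skorniakov (2025, Comment 1) expected any domain of unrestricted optimality of the GPTA to be narrow. For the sorted order and their range of probabilities, it lies within $p_2=\dots=p_{n-1}$.

(c) Theorem 2 is proved with a potential function defined on all histories of interval tests. Comparing a defective set with the sets obtained by adding a unit to it is an idea that goes back to the exchange argument of Ungar (1960). The main work is to construct a potential that loses nothing when positive pools overlap.

## 3 Proofs

We identify $u_i$ with $i$, and write $Y+i$ and $Y-i$ for adding and removing a unit.

*Proof of Lemma 1.* The numbers $q_i+q_iq_{i+1}$ are nonincreasing. Before truncation, unit $i+1$ fails to start a round exactly when $i$ starts one and is good. Hence a round starts at $i$ with probability $\alpha_i$. On average that round classifies $1+q_i$ units with $2-q_iq_{i+1}$ tests, so it saves $q_i+q_iq_{i+1}-1$ tests over individual testing. Summing gives (2). ∎

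To define the potential we need some notation. Put
$$r_i=p_i/q_i,\qquad \rho=\sqrt2-1,\qquad \tau=(\sqrt5-1)/2,\qquad \bar r_i=\min(r_i,\tau).$$
Then (1) reads $\rho\le r_1\le\dots\le r_n$. Also $(1+\rho)^2=2$, $\rho^2=1-2\rho$ and $\tau(1+\tau)=1$. For units $a\le b$ and $c$, let
$$\theta_{ab}=\bigl(1-r_a(1+r_b)\bigr)^+,\qquad \gamma_{ab}=\tfrac35(\bar r_b-\bar r_a),\qquad k_c=(1-\rho-r_c)^+\le\rho^2 .$$
Note that $\theta_{ab}$ is nonincreasing in each index. For an increasing list $\sigma=(i_1,i_2,\dots)$, let
$$M(\sigma)=\theta_{i_1i_2}+\theta_{i_3i_4}+\cdots,$$
leaving the last unit unpaired if $|\sigma|$ is odd. Let $M_\lambda(\sigma)=M(\sigma)-\lambda$ if $|\sigma|$ is even and positive, and $M_\lambda(\sigma)=M(\sigma)$ otherwise.

**Lemma 2.** *In (i) and (ii), let $\sigma$ have first unit $d$ and last unit $z$, and let $0\le\lambda\le\theta_{zz}/2$.*

*(i) For $i\in\sigma$ and $\lambda'\ge0$, the difference $M_\lambda(\sigma)-M_{\lambda'}(\sigma-i)$ is nonnegative. It is at least $\theta_{zz}-\lambda$ if $|\sigma|$ is even.*

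*(ii) For $c<d$, we have $0\le M_\lambda(c\sigma)-M_\lambda(\sigma)\le\theta_{cd}$. The upper bound is attained if $r_d\ge\tau$.*

*(iii) For $a<b$, we have $\gamma_{ab}<1/8$ and $\gamma_{ab}/r_b\le\theta_{aa}/2$.*

*(iv) If $k=k_c>0$, then*
$$\rho\,\theta_{cc}\ge k, \tag{3}$$
$$\rho\,(\rho\,\theta_{cc}/r_c-k)\ge k/2, \tag{4}$$
$$r_d(\theta_{cd}-k)\ge k/2\quad\text{whenever } d>c \text{ and } r_d\le\tau. \tag{5}$$

*Proof.* (i) The $j$th pair of $\sigma-i$ is coordinatewise no earlier than the $j$th pair of $\sigma$. If $|\sigma|$ is even, $\sigma$ also has an extra last pair, worth at least $\theta_{zz}$.

(ii) The lower bound follows from (i). If $|\sigma|=1$, the difference is $\theta_{cd}-\lambda$. Otherwise it is $\theta_{cd}+M_\lambda(\sigma-d)-M_\lambda(\sigma)\le\theta_{cd}$. If $r_d\ge\tau$, then $\lambda$ and all the $\theta$'s within $\sigma$ vanish.

(iii) First, $\frac35(\tau-\rho)<0.123$. If $r_a\ge\tau$, then $\gamma_{ab}=0$. Otherwise
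$$\gamma_{ab}/r_b\le\tfrac35(1-r_a/\tau)\le\tau-r_a,\qquad \theta_{aa}=(\tau-r_a)(1+\tau+r_a)\ge2(\tau-r_a).$$

(iv) Write $r=r_c<1-\rho<\tau$ and $x=r-\rho$, so that $k=\rho^2-x$. Then $\theta_{cc}=\rho-(1+\rho+r)x\ge\rho-2x$, which gives (3).

After multiplication by $r$, inequality (4) becomes
$$(3\rho-\tfrac12)r^2-r/\sqrt2+\rho^2\ge0 .$$
This holds because $4\rho^2(3\rho-\frac12)=0.509\ldots>\frac12$.

The left side of (5) equals $\rho r_d(1-r_d)-xr_d^2$. On $[\rho,\tau]$ we have $r_d(1-r_d)>0.23>\rho/2$ and $r_d^2<1/2$, which gives (5). ∎

**States.** A randomized procedure is a mixture of deterministic ones, so we consider only the latter. We may also delete every test whose outcome is known in advance.

The *state* at a node of the decision tree consists of the ordered set $R$ of uncleared units and the list $\mathcal K$ of earlier positive pools, with their cleared units removed. Repetitions in $\mathcal K$ are kept. From now on, intervals and neighbours are taken in $R$. Each member of $\mathcal K$ is a nonempty interval. The next pool $G$ is a nonempty interval containing no member of $\mathcal K$.

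A set $Y\subseteq R$ *misses* a member of $\mathcal K$ if it is disjoint from it. We call $Y$ *consistent*, a *simple miss* or a *multiple miss* according as it misses no member, one member or several. Let $\mathcal U$ be the family of consistent sets. It is closed under adding units. Put
$$w(Y)=\prod_{i\in Y}r_i,\qquad w(\mathcal U)=\sum_{Y\in\mathcal U}w(Y),\qquad Q=q_1\cdots q_n .$$
The node is reached exactly when the defective set belongs to $\mathcal U$, which has probability $Qw(\mathcal U)$.

A *run* of $Y$ is a maximal interval disjoint from $Y$. An interval $K$ disjoint from $Y$ has *position* $(\ell,m)$ if its run has $\ell$ units before $K$ and $m$ units after it.

**The potential.** We use three correction terms.

First, let $\delta(K)$ be the sum of $r_i$ over all units of $K$ except the last.

Second, let $Y$ be consistent. Suppose that one of its runs ends at $a$ and is followed by $b\in Y$. This run is *flagged* if $\{a,b\}\in\mathcal K$ and $Y-b+a\in\mathcal U$. A flagged run has *discount* $\lambda=\gamma_{ab}/r_b$, and every other run has $\lambda=0$. By Lemma 2(iii), discounts satisfy the hypothesis of Lemma 2(i) and (ii). The condition $Y-b+a\in\mathcal U$ says that $Y-b$ meets every member of $\mathcal K$ beginning at $b$. Consequently:

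> **(F)** Among consistent sets with a run ending at $a$, the discount of that run depends only on the part of the set to the right of $a$.

Third, let $K=(a,b,c)$ be an interval disjoint from $Y$, in position $(\ell,m)$. Put $\eta=0$ if $m=0$. Otherwise put $\eta=\theta_{cd}$, where $d$ follows $c$. Define
$$\pi(K,Y)=\begin{cases}k_c,&\ell=0,\\ \frac12(k_c-\eta)^+,&\ell\ge1,\end{cases}$$
and let $\pi(K,Y)=0$ when $|K|\ne3$.

The potential of the state is $\Phi=\sum_{Y\subseteq R}w(Y)\varphi(Y)$, where
$$\varphi(Y)=\begin{cases}\displaystyle\sum_{i\in R\setminus Y}(1+r_i)-\sum_{\text{runs }\sigma}M_{\lambda(\sigma)}(\sigma),&Y\text{ consistent},\\[2mm] \delta(K)+\pi(K,Y),&Y\text{ a simple miss of }K,\\ 0,&Y\text{ a multiple miss}.\end{cases}$$
Informally, $\delta$ represents the work of locating a defective unit in a positive pool. The discounts offset the benefit of pooling across cleared units, and $\pi$ offsets the benefit of pools of size three.

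Fix a state and a pool $G$. Superscripts $-$ and $+$ on $\Phi$ and $\varphi$ refer to the states after a negative and a positive outcome. Our aim is the inequality
$$\Phi\le w(\mathcal U)+\Phi^-+\Phi^+. \tag{6}$$

**Balances.** We assign a *balance* $S(Y)$ to each $Y\subseteq R\setminus G$.

Let $Y$ be consistent, and let $\sigma$ be its run containing $G$, with last unit $z$ and discount $\lambda$. Put
$$S(Y)=C(G)+L(Y)+B(Y),\qquad C(G)=\prod_{i\in G}(1+r_i)-r_{\max G}-|G|,$$
where
$$L(Y)=\begin{cases}M_\lambda(\sigma)-M_\lambda(\sigma\setminus G),&z\notin G,\\ M_\lambda(\sigma)-M(\sigma\setminus G),&G=\{z\},\\ M(\sigma)-M(\sigma\setminus G),&z\in G,\ |G|\ge2.\end{cases}$$
Here $B(Y)=\gamma_{ab}$ if $G=(a,b)$ has position $(\ell,m)$ with $\ell$ odd, and $B(Y)=\pi(G,Y)$ otherwise.

For inconsistent $Y$, put
$$S(Y)=D(Y)-\bigl(\varphi(Y)-\varphi^-(Y)\bigr)-F(Y),\qquad D(Y)=\sum_{Z\subseteq G:\ Y\cup Z\in\mathcal U}w(Z).$$
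Here $F(Y)=\gamma_{ab}$ if $Y$ misses a two-element member $(a,b)$ of $\mathcal K$ such that

- both $Y+a$ and $Y+b$ are consistent, and
- either $b\in G$, or $a\in G$ and $|G|\ge2$.

Otherwise $F(Y)=0$. The set $\{a,b\}$ is unique, since it lies in every member missed by $Y$.

**Lemma 3.** $\displaystyle w(\mathcal U)+\Phi^-+\Phi^+-\Phi\ \ge\sum_{Y\subseteq R\setminus G}w(Y)S(Y).$

*Proof.* Define $D(Y)$ by the same formula for consistent $Y$, where it equals $\prod_{i\in G}(1+r_i)$. Then $w(\mathcal U)=\sum_{Y\subseteq R\setminus G}w(Y)D(Y)$.

A set $X$ that meets $G$ occurs only in the positive successor. There it misses the same members as before, so $\varphi(X)$ changes only through flags. A flag at $(a,b)$ is lost only if $X\cap G=\{b\}$ and $a\notin G$. The loss is at most $w(X)\gamma_{ab}/r_b=w(X-b)F(X-b)$. If $G=(a,b)$ and $Y\subseteq R\setminus G$ is consistent with $\ell$ odd, then the even run of $Y+b$ ending at $a$ becomes flagged. The gain is $w(Y)\gamma_{ab}=w(Y)B(Y)$. We discard all other gains.

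A set $Y$ disjoint from $G$ occurs in both successors, and it keeps its type in the negative one. If it is inconsistent, we discard $\varphi^+(Y)\ge0$. If it is consistent, then $\varphi^+(Y)=\delta(G)+\pi(G,Y)$, and
$$D(Y)+\delta(G)-\sum_{i\in G}(1+r_i)=C(G).$$
In the negative successor, every flagged run of $Y$ whose last unit is outside $G$ remains flagged, and new flags only increase $\varphi^-(Y)$. So the run terms contribute at least $L(Y)$, except that in the third case of its definition they may fall short by $\lambda$. If $\lambda>0$ and $b$ follows $z$, this shortfall has weight $w(Y)\lambda=w(Y-b)F(Y-b)$.

The first use of $F$ has $b\in G$ and the second has $b\notin G$, so no term is used twice. ∎

We show that the sum in Lemma 3 is nonnegative by moving weighted balances between sets. When $Y$ *borrows* the whole balance of a set $Y+j$ with $S(Y+j)\ge0$, its own balance rises by $r_jS(Y+j)\ge\rho S(Y+j)$.

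Two observations about a simple miss $Y$ of $K$ will be used. If $K\cap G=\emptyset$, then $\varphi^-(Y)\ge\varphi(Y)$, because deleting $G$ increases neither $\ell$ nor $\eta$. If $K\cap G\ne\emptyset$, then
$$\varphi(Y)-\varphi^-(Y)\le\sum_{i\in K\cap G}r_i-\bigl(r_{\max K}-r_{\max(K\setminus G)}\bigr)+\pi(K,Y). \tag{7}$$
In particular, an inconsistent $Y$ has $S(Y)\ge0$ unless $Y+i$ is consistent for some $i\in G$.

**Lemma 4.** *Inequality (6) holds when $|G|\ge2$.*

*Proof.* Let $Y$ be inconsistent, with $J=\{i\in G:Y+i\in\mathcal U\}\ne\emptyset$. Some two-element subset of $G$ meets $J$, so $D(Y)\ge\sum_{i\in J}r_i+\rho^2$. For a simple miss of $K$ we have $J=K\cap G$, and at most one of $\pi(K,Y)$ and $F(Y)$ is nonzero. Each is at most $\rho^2$, so (7) gives $S(Y)\ge0$. For a multiple miss, $S(Y)=D(Y)-F(Y)\ge0$.

It remains to treat consistent $Y$. Let $G$ have position $(\ell,m)$, and let $h$ be the unit preceding $G$, if there is one.

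*Step 1: $G=(a,b)$.* Here $C(G)=r_a(1+r_b)-1\ge-\theta_{ab}$. For even $\ell$ we have $L(Y)=\theta_{ab}$, so $S(Y)\ge0$.

For odd $\ell$, put $A=C(G)+\theta_{ha}+\gamma_{ab}$. Since $r_a>2/5$,
$$A\ge(r_a-r_h)+r_a(r_b-r_h)+\tfrac35(\bar r_b-\bar r_a)\ge\bar r_b-\bar r_h. \tag{8}$$
If $m=0$, then $S(Y)=A\ge0$. If $m\ge1$ and $d$ follows $b$, then $S(Y)=A-(\theta_{hd}-\theta_{bd})$. For $j\le d$ we have $\theta_{jd}=(1-\bar r_j(1+r_d))^+$, and hence
$$\theta_{hd}-\theta_{bd}\le(1+r_d)(\bar r_b-\bar r_h)\le(1+r_d)A .$$
The set $Y+d$ has position $(\ell,0)$ and balance $A$. Borrowing it makes the balance of $Y$ nonnegative, and no other set borrows it.

*Step 2: $|G|\ge4$.* Repeated use of Lemma 2(i) gives $L(Y)\ge0$. For $j=|G|\ge5$, we have $C(G)\ge2^{j/2}-\rho-j>0$.

If $G=(a,b,c,d)$, one of $(a,b)$ and $(b,c)$ is a pair of $M(\sigma)$. Deleting that pair first shows that $L(Y)\ge\theta_{bc}\ge1-r_c(1+r_d)$. Also $C(G)\ge2(1+r_c)(1+r_d)-r_d-4$. Thus
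$$S(Y)\ge(1+r_c)(1+r_d)-2\ge0 .$$

*Step 3: $G=(a,b,c)$.* Put $k=k_c$, $\mu=\rho/r_c$ and $P=(1+r_a)(1+r_b)$. Then $P\ge2+\sqrt2(r_b-\rho)$, and
$$C(G)+1-r_a(1+r_b)=r_c(P-1)+r_b-1\ge(r_b-\rho)(1+r_c)-k. \tag{9}$$
If $m\ge1$, let $\beta$ be the part of the run after $G$, with first unit $d$, and put
$$\xi=M_\lambda(c\beta)-M_\lambda(\beta),\qquad\eta=\theta_{cd}.$$
If $m=0$, put $\xi=\eta=0$. By Lemma 2(ii), $0\le\xi\le\eta\le\theta_{cc}$. By (F), adding to $Y$ a unit on the left of $G$ changes neither $\xi$ nor $\eta$.

For even $\ell$ we have $L(Y)=\theta_{ab}+\xi$, so
$$S(Y)\ge\xi-k+\pi(G,Y). \tag{10}$$
For odd $\ell$ we have $L(Y)=\theta_{ha}+\theta_{bc}-\theta_{hd}+\eta-\xi$, where $\theta_{hd}$ is read as $0$ if $m=0$. By (9), $S(Y)\ge\eta-\xi-k+E$, with
$$E=\theta_{ha}+\theta_{bc}-\theta_{hd}+r_a(1+r_b)-1+(r_b-\rho)(1+r_c).$$
If $\theta_{hd}=0$, then $E\ge\theta_{bc}\ge\theta_{cc}$. Otherwise
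$$E\ge r_h(r_d-r_a)+r_a(1+r_b)-\rho(1+r_c)\ge\rho(r_d-r_c)\ge\mu(\theta_{cc}-\eta).$$
In both cases, for odd $\ell$,
$$S(Y)\ge\eta-\xi-k+\mu(\theta_{cc}-\eta). \tag{11}$$

If $k=0$, all balances are nonnegative. So let $k>0$, which implies $\rho\le\mu\le1$. For $\ell=0$, (10) gives $S(Y)\ge\xi\ge0$. A negative balance can therefore arise in only two ways.

*(a) $\ell$ is odd.* Borrow from $Y+h$, which has $\ell=0$ and balance at least $\xi$. By (11), $\xi\le\eta$ and (3), the new balance is at least
$$\eta-(1-\rho)\xi+\rho(\theta_{cc}-\eta)-k\ge\rho\theta_{cc}-k\ge0 .$$

*(b) $\ell\ge2$ is even and $\xi<k$.* We cover the deficit $k-\xi$ in (10) in two halves. Let $g$ precede $h$. The set $Y+g$ has $\ell=1$, so (11) and (4) give
$$\rho S(Y+g)\ge\rho(\mu\theta_{cc}-k-\xi)\ge(k-\xi)/2>0 .$$
Borrowing it covers one half. If $\xi=\eta$, the term $\pi(G,Y)$ covers the other.

Suppose instead that $\xi<\eta$. Then $m\ge1$, and $r_d<\tau$ by Lemma 2(ii). In fact $m\ge2$. Indeed, $2\theta_{cd}\ge\theta_{cc}+\theta_{dd}$, so $m=1$ would give
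$$\xi\ge\theta_{cd}-\theta_{dd}/2\ge\theta_{cc}/2\ge k .$$
Let $e$ follow $d$. The consistent set $Y$ is disjoint from $\{d,e\}$, so $\{d,e\}\notin\mathcal K$. Hence the run of $Y+e$ ending at $d$ is unflagged, and (10) gives $S(Y+e)\ge\theta_{cd}-k$. By (5) this is positive and $r_eS(Y+e)\ge k/2$. Borrowing $Y+e$ covers the other half.

The three kinds of lenders have $\ell=0$, $\ell=1$ and even $\ell\ge2$, respectively. Each has a nonnegative balance and determines its borrower, obtained by removing $h$, $g$ or $e$. So no balance is used twice. ∎

**Lemma 5.** *Inequality (6) holds when $G=\{i\}$.*

*Proof.* Here $C(G)=0$. By Lemma 2(i), every consistent $Y$ has $S(Y)\ge0$, and
$$S(Y)\ge\theta_{zz}-\lambda\ge\theta_{zz}/2\quad\text{if the run containing $i$ is even and ends at $z$.} \tag{12}$$
Call a multiple miss $X\subseteq R-i$ a *reserve* if $X+i$ is consistent. A reserve has $S(X)\ge\rho-1/8>1/4$.

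Let $Y$ be a simple miss of $K\ni i$. Then $D(Y)=r_i$. We have $F(Y)\ne0$ only if $K=(a,i)$, and then (7) gives $S(Y)\ge r_i-r_a-\gamma_{ai}\ge0$.

Hence only a simple miss of a triple $K=(a,b,c)\ni i$ with $k=k_c>0$ can have a negative balance. Call such a set a *debtor*. By (7), it needs at most $\pi(K,Y)\le k$. If $i=c$, it needs at most $k-(r_c-r_b)$.

*Step 1: assigning lenders.* Call a debtor $Y$ *crowded* if $Y-v$ is a reserve for some $v\in Y$ that is one of the two units following $i$ and has $r_v\le\tau$. A crowded debtor is settled by taking from one such reserve the weighted amount
$$w(Y)k\le\tau\rho^2w(Y-v)<w(Y-v)/8 .$$
Every other debtor borrows the two consistent sets $Y+j$, $j\in K-i$.

No set $Z$ is borrowed twice. To see this, note that the added unit $j$ borders the run of $Z$ containing $i$. Two borrowers would therefore be $Y_1=Z-u$ and $Y_2=Z-v$, with $u<i<v$. They miss distinct triples $K_1\ni u,i$ and $K_2\ni i,v$. Thus $v$ is one of the two units following $i$, and $r_v<1-\rho<\tau$.

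The set $Z-u-v$ misses both triples. Any other member of $\mathcal K$ that it misses contains both $u$ and $v$, and so contains $i$. Hence $Y_1-v$ is a reserve and $Y_1$ is crowded, a contradiction.

*Step 2: the loans suffice.* Let $Y$ be a debtor that is not crowded, with $K$ in position $(\ell,m)$. If $m\ge1$, let $\beta$ be the part of the run after $K$, with first unit $d$. Since $Y$ misses only $K$, neither $\{a,b\}$ nor $\{b,c\}$ belongs to $\mathcal K$. So runs ending at $a$ or $b$ are unflagged.

*Case $i=a$.* The runs containing $a$ in $Y+b$ and $Y+c$ have lengths $\ell+1$ and $\ell+2$. One is even, and by (12) and (3) it supplies at least $\rho\theta_{cc}\ge k$.

*Case $i=b$.* If $\ell=0$, the run $(a,b)$ of $Y+c$ likewise supplies $k$. If $\ell\ge1$, the need is at most $(k-\eta)^+/2$, so assume $\eta<k$. For $m=0$, (12) gives $S(Y+a)\ge\theta_{cc}/2$. For $m\ge1$, Lemma 2(ii) and (3) give
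$$S(Y+a)=\theta_{bc}+M_\lambda(\beta)-M_\lambda(c\beta)\ge\theta_{cc}-\eta\ge\theta_{cc}/2 .$$
Either way $Y+a$ supplies at least $k/2$.

*Case $i=c$, $m\ge1$.* By (F), the run $bc\beta$ of $Y+a$ and the run $c\beta$ of $Y+b$ have the same discount. Therefore
$$S(Y+a)+S(Y+b)=\theta_{bc}+M_\lambda(c\beta)-M_\lambda(b\beta)=\theta_{bc}-(\theta_{bd}-\theta_{cd}).$$
If $\theta_{bd}>0$, then $\rho(1+r_d)<1$. It follows that $\rho(\theta_{bd}-\theta_{cd})\le r_c-r_b$ in all cases. So the two sets supply at least $k-(r_c-r_b)$, as required.

*Case $i=c$, $m=0$.* The set $Y+a$ has the run $(b,c)$. By (12) and (3) it supplies at least $k-\rho\lambda$, where $\lambda$ is the discount of that run.

Suppose $\lambda>0$, and let $d\in Y$ follow $c$. Then $\{c,d\}\in\mathcal K$, so $Y-d$ is a multiple miss. The flag says that $Y-d$ meets every member beginning at $d$. Since $Y+c$ is consistent, so is $Y-d+c$. Thus $Y-d$ is a reserve, and $Y$ takes from it the remaining amount
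$$w(Y)\rho\lambda=w(Y-d)\rho\gamma_{cd}<w(Y-d)/8 .$$

Finally, a reserve $X$ pays only the sets $X+v$ with $v$ among the two units following $i$, and it pays each at most once. Its total payment is below $w(X)/4$, so its balance stays nonnegative. ∎

*Proof of Theorem 2.* (i) At the root every set is consistent and no run is flagged. The number of consecutive good units immediately before $i$ is even with probability $\alpha_i$, since this probability obeys the recursion in Lemma 1. So $(i,i+1)$ is a pair of $M(\sigma)$ for some run $\sigma$ of the defective set with probability $\alpha_iq_iq_{i+1}$. As $q_i(1+r_i)=1$,
$$Q\Phi_{\rm root}=n-\sum_{i<n}\alpha_iq_iq_{i+1}\theta_{i,i+1}=t_{1:n}.$$
At a leaf, $\mathcal U=\{R\}$. Hence $\{i\}\in\mathcal K$ for every $i\in R$, every simple miss misses a singleton, and $\Phi=0$.

By Lemmas 4 and 5, inequality (6) holds at every internal node. Summing it over these nodes gives
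$$t_{1:n}=Q\Phi_{\rm root}\le\sum_{\text{internal nodes}}Qw(\mathcal U)=\mathbb ET .$$

(ii) An optimal procedure has no predictable tests and has equality in (6) at every node. Let $n\ge2$, and consider the root and the state $\mathcal K=(\{1,2\})$. We show that (6) is strict unless $G=\{1,2\}$ in the former and $G=\{1\}$ in the latter.

Let $G=\{i\}$. There are no debtors, so one positive balance suffices. At the root, remove $i$ and a neighbour from $R$ and apply (12). In the second state, do the same with $i-1$ and $i$ if $i\ge3$. If $i=2$, then $S(R\setminus\{1,2\})=r_2-r_1-\gamma_{12}>0$.

Let $|G|\ge2$. If $G$ meets $\{1,2\}$ in the second state, the simple miss $R\setminus(G+1)$ has balance at least $\rho^2-1/8>0$. In all remaining cases $R\setminus G$ is consistent. For $|G|\ge3$, inequality (9) and the bounds $S(Y)\ge0$ in Step 2 of Lemma 4 are now strict. For $G=(a,b)$ with $a>1$, the consistent set $R\setminus\{a-1,a,b\}$ has $\ell=1$, and (8) is strict.

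An optimal procedure therefore begins with a round on $(1,2)$. What remains is a smaller instance of the same problem, and induction completes the proof. ∎

*Proof of Theorem 3.* (i) Choose $1\le i\le n-3$ with $q_{i+1}>q_{i+2}$. Run the GPTA, but if a round starts at $i$, perform it on $(i,i+2)$. Then continue with the GPTA on the unclassified units. Only $\{i,i+2\}$ and $\{i+1,i+3\}$ can be non-interval pools.

Let $t_{j:n}$ be the cost of the GPTA on units $j,\dots,n$, and put $\Delta_j=t_{j:n}-t_{j+1:n}$, with $\Delta_n=1$. On the list $(a,j,j+1,\dots,n)$ with $a<j$, the GPTA costs
$$2+t_{j:n}-q_a(q_j+\Delta_j). \tag{13}$$
Put $y_j=q_j+\Delta_j-1$. Then $y_n=q_n$, and (13) gives $y_j=1-q_jy_{j+1}$. Hence $0<y_j<1$ for all $j$.

The modified round costs $q_i(q_{i+1}-q_{i+2})$ more than the original. With probability $q_i$ it leaves unit $i+1$ unclassified in place of unit $i+2$. By (13), the total cost changes by
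$$-\alpha_iq_i(q_{i+1}-q_{i+2})\,y_{i+3}<0 .$$

(ii) Simulate each non-interval test by testing its uncleared units one at a time, stopping at the first positive result. This gives an interval procedure. Since $\mathcal U$ is closed under adding units, an uncleared unit $j$ is defective with conditional probability at least $p_j$ after any history. Each simulation therefore uses at most $1/p_1\le2+\sqrt2$ tests on average. Theorem 2(i) now gives $t_{1:n}\le\mathbb ET+(1+\sqrt2)N$.

(iii) Perform $N$ rounds, each on the last unclassified unit of the first half and the first unclassified unit of the second half. Then apply the GPTA to units $1,\dots,s-N$, and test the rest individually. Each of the first $N$ rounds saves $(1+\tau)/\sqrt2-1>0.144$ tests on average over individual testing.

Put $q=1/\sqrt2$. The terms of the sum in (2) vanish for $i>s$. For $i\le s$ they are at most $\alpha_i(q-\frac12)$, with $\alpha_i=(1-(-q)^i)/(1+q)$. The new procedure retains the savings of all terms with $i<s-N$. It forgoes at most $N+1$ consecutive terms, whose sum is at most
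$$(N+2)\,\frac{q-1/2}{1+q}<0.1214\,(N+2).$$
Its net gain is at least $0.144N-0.1214(N+2)\ge N/45-1/4$. ∎
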